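# The narrowest matrix representations of multiplication operators in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit circle, the narrowest matrix of the multiplication operator has five diagonals and comes from the balanced orderings of the Laurent polynomials. We study the corresponding problem in several variables, over all orthonormal bases. Consider commuting bounded self-adjoint or unitary operators whose spectral measure lives on an irreducible algebraic set of dimension $m\ge2$ and degree $e$, and charges no smaller algebraic set. For every $n$, the block that couples the first $n$ basis vectors to the others has rank at least $m(e/m!)^{1/m}n^{1-1/m}-O(n^{1-2/m})$. For simple spectrum, a band of this width is attained. On tori, affine spaces and hypersurfaces we find the exact minimum when $n$ is the dimension of the polynomials of degree at most $k$, and we show that only weighted polynomial spaces attain it. Two inverse theorems describe the nearly optimal bases. The main tool is an inequality of Macaulay type valid on every irreducible variety. We also obtain the optimal growth of the band for every bounded commuting self-adjoint family not carried by countably many algebraic curves, and a necessary condition for Szegő-type quadrature with analytic functions.

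*Keywords:* orthogonal Laurent polynomials, orderings, band matrices, multiplication operators, isoperimetric inequality, Szegő quadrature formulas.

## 1. Introduction

Computations with orthogonal functions depend on a narrow matrix for the multiplication operator. On the real line this is the Jacobi matrix, and on the unit circle $\mathbb T$ it is the five-diagonal matrix of [8]. Cantero, Cruz-Barroso and González-Vera [7] compared the orderings of the Laurent polynomials induced by generating sequences. They proved that the balanced ones, and no others, give five diagonals. That five diagonals are minimal among all orthonormal bases was shown in [9].

In several variables the usual ordering is by total degree. It gives block tridiagonal matrices with growing blocks (see [12], and [13] for normal matrices). Some growth is unavoidable: multiplication by $z$ in $L^2$ of the disk has no band matrix ([14], see also [21]). We ask how narrow the matrices can be at a given position, and which bases achieve this.

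Let $T_1,\dots,T_d$ be commuting bounded self-adjoint operators on a separable Hilbert space $\mathcal H$. Normal and unitary operators are included through their real and imaginary parts. Given an orthonormal basis $\{\chi_n\}_{n\ge1}$, put $V_n=\operatorname{span}\{\chi_1,\dots,\chi_n\}$ and $L=\operatorname{span}\{1,T_1,\dots,T_d\}$. A product of spaces always means the span of the products. Define
$$\rho(n)=\dim LV_n-n,\qquad b(n)=\inf\{b\ge0: LV_n\subset V_{n+b}\}.$$
Thus $b(n)$ is the half-width of the band at position $n$, and $\rho(n)\le b(n)$ is the joint rank of the blocks with columns $\le n$ and rows $>n$. On $\mathbb T$, all the orderings in [7] have $\rho(n)=2$, including the Hessenberg one. A lower bound for $\rho$ therefore restricts Hessenberg and other rank-structured representations as well as band matrices.

The problem is to minimize $\dim LV$ for given $\dim V$. The closest earlier results are the following.

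- For polynomial rings, the minimum is given by Macaulay's theorem [20]. Its extremal cases are studied in [6].
- For Laurent polynomials, passing to leading monomials as in Gromov [16] reduces the value of the minimum to a problem on $\mathbb Z^d$, solved by Wang and Wang [23]. This reduction does not identify the extremal subspaces.
- For finitely generated commutative domains, D'Adderio [11] found the order of the minimum, up to constant factors.
- For the particular spaces $V=L^k$, lower bounds are due to Castelnuovo and Harris [18].
- For *subsets* of $\mathbb Z^d$ with an arbitrary generating set, the sharp constant is due to Ruzsa [22] and stability to Barber, Erde, Keevash and Roberts [5].

Our purpose is to give the sharp constant and the inverse theorems for arbitrary subspaces on an arbitrary irreducible variety. To our knowledge these are new, as is the case of equality on the torus.

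Section 2 contains preliminaries. Section 3 proves the main inequality and its case of equality, and Section 4 the inverse theorems. Section 5 applies them to the multiplication operators and constructs optimal bases. Section 6 concerns quadrature formulas, and Section 7 gives examples.

## 2. Growth functions. Preliminary results

Let $L\ni1$ be a finite-dimensional complex subspace of a field $K\supset\mathbb C$, and suppose that $L$ generates $K$ as a field. A basis of $L$ defines an irreducible nondegenerate projective variety $Y$ with function field $K$. Denote its dimension, degree and codimension by $m\ge1$, $e$ and $c$. Then
$$\dim L=m+c+1,\qquad \dim L^k=ek^m/m!+O(k^{m-1}).$$
Throughout, $F$ is an arbitrary vector space over $K$. For a finite-dimensional complex subspace $V\subset F$ we put $\partial V=\dim LV-\dim V$. Replacing $L$ by $L/\ell$, with $0\ne\ell\in L$, does not change $\partial V$.

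Let $a=(a_0,\dots,a_s)$ be positive integers with $a_0=1$, with sum $e$, and with $a_{k+1}/a_k$ nonincreasing. For $j\ge-1$ define
$$\sum_{k}h_j(k)t^k=\frac{a_0+a_1t+\dots+a_st^s}{(1-t)^{j+1}},\qquad h_j(k)=0\quad(k<0),$$
and interpolate linearly between the integers. For real $y$ and $j\ge0$,
$$h_j(y)-h_j(y-1)=h_{j-1}(y).\tag{2.1}$$
For $j\ge0$ define $\Phi_j$ and $J_j$ by
$$\Phi_j(h_j(y))=h_j(y+1)\quad(y\ge-1),\qquad J_j(n)=\Phi_j(n)-n.$$
Their domain is $[0,\infty)$ if $j\ge1$, and $[0,e]$ if $j=0$.

**Lemma 2.1.** *The function $\Phi_j$ is concave and nondecreasing, and $\Phi_j(0)=1$. If $j\ge1$, then $\Phi_j$ is strictly increasing, $J_j$ is nondecreasing, and for $n=er^j/j!\to\infty$,*
$$J_j(n)=\frac{jn}{r}+O(r^{j-2}).\tag{2.2}$$
*If $j\ge2$, the slope of $J_j$ at $n$ is asymptotic to $(j-1)/r$.*

*Proof.-* On $[h_j(k-1),h_j(k)]$ the slope of $\Phi_j$ is $h_{j-1}(k+1)/h_{j-1}(k)$. This is nonincreasing in $k$, because partial sums of a log-concave sequence are log-concave. By (2.1), $J_j(h_j(y))=h_{j-1}(y+1)$. For large integers $k$, $h_j(k)$ is a polynomial with leading term $ek^j/j!$. The remaining assertions follow. □

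Suppose that $x_1,\dots,x_m\in L$ are algebraically independent, and set
$$\Bbbk_j=\mathbb C(x_1,\dots,x_{m-j}),\qquad \mathbb C=\Bbbk_m\subset\dots\subset\Bbbk_0\subset K.$$
We write $\dim_j$ and $\partial_j$ for $\dim$ and $\partial$ over $\Bbbk_j$. We call $a$ *admissible* if, possibly after replacing $L$ by some $L/\ell$, the $x_i$ can be chosen so that $[K:\Bbbk_0]=e$ and
$$\dim_0LU\ge\Phi_0(\dim_0U)\quad\text{for every nonzero }\Bbbk_0\text{-subspace }U\subset K.\tag{2.3}$$

To find admissible sequences we use three known results.

**(U)** A general linear projection $Y\to\mathbb P^m$ has degree $e$ and monodromy group $S_e$, and its general fibre spans a $\mathbb P^c$. This is the uniform position theorem [1, Ch. III], applied to a general curve section.

**(K)** Let $A,B$ be nonzero subspaces of a finite field extension of characteristic zero. Then $\dim AB\ge\dim A+\dim B-\dim S$, where $S$ is the intermediate field $\{u:uAB\subset AB\}$ [19].

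**(H)** Among the subsets of $\{0,1\}^d$ of a given size, the closed Hamming neighbourhood is smallest for one that consists of a ball and a part of the next sphere [17].

**Proposition 2.2.**

1. *For every $(K,L)$, the sequence determined by $h_0(k)=\min(ck+1,e)$, $k\ge0$, is admissible. One may use $L/\ell_0$ and $x_i=\ell_i/\ell_0$ for general $\ell_0,\dots,\ell_m\in L$.*
2. *For the torus, $L=\operatorname{span}\{1,z_1^{\pm1},\dots,z_m^{\pm1}\}$, the sequence $a_k=\binom mk$ is admissible.*

*Proof.-* (1) The sequence is $1,c,\dots,c$, possibly followed by one smaller term, so its ratios are nonincreasing. By (U), $K/\Bbbk_0$ has no proper intermediate field and $\dim_0\Bbbk_0L=c+1$. By (K), $\dim_0LU\ge\min(f+c,e)$, where $f=\dim_0U$. This concave function of $f$ dominates $\Phi_0$ on $[1,e]$, because $\Phi_0$ interpolates it linearly at the points $h_0(k)$.

(2) Here $e=2^m$. Put $x_i=z_i+z_i^{-1}$ and $y_i=z_i-z_i^{-1}$. The monomials $y^\alpha$, $\alpha\in\{0,1\}^m$, form a basis of $K$ over $\Bbbk_0$.

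Expand each nonzero $u\in K$ as an iterated Laurent series in the local coordinates $y_i$ at $z=(1,\dots,1)$. Let $\nu(u)\in\{0,1\}^m$ be its lexicographically least exponent, reduced modulo $2$. Since $x_i=\sqrt{4+y_i^2}$, $\nu$ vanishes on $\Bbbk_0\setminus\{0\}$. Hence $\nu(\sum c_\alpha y^\alpha)$ is one of the $\alpha$ with $c_\alpha\ne0$, and elements with distinct values of $\nu$ are independent over $\Bbbk_0$. It follows that $|\nu(U)|=\dim_0U$.

The set $\nu(LU)$ contains the closed neighbourhood of $\nu(U)$. By double counting, a fraction $\theta$ of one Hamming sphere is adjacent to at least a fraction $\theta$ of the next. Together with (H), this gives (2.3). □

Note that
$$\dim L^k=h_m(k)\quad\text{for all }k\ge0\tag{2.4}$$
in case (2). It also holds in case (1) when $c\le1$, that is, for projective space and for hypersurfaces.

## 3. The narrowest subspaces

Fix an admissible sequence and the corresponding fields. The first lemma restricts a space to a level set of one variable.

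**Lemma 3.1.** *Let $1\le j\le m$ and $x=x_{m-j+1}$, so that $\Bbbk_{j-1}=\Bbbk_j(x)$. Let $V\subset F$ be a finite-dimensional $\Bbbk_j$-space and $U=\Bbbk_{j-1}V$. There exist $t\in\Bbbk_j$, a subspace $V'\subset V$ of codimension $\dim_{j-1}U$, and a subspace $N\subset LV$ of codimension $\dim_{j-1}LU$, such that*
$$(x-t)V+LV'\subset N.$$
*In particular,*
$$\partial_jV\ge\dim_{j-1}LU,\qquad\qquad \partial_jV\ge\partial_jV'+\partial_{j-1}U.\tag{3.1}$$

*Proof.-* Choose a basis $v_1,\dots,v_f$ of $U$ inside $V$. Extend it by elements of $LV$ to a basis $v_1,\dots,v_{f'}$ of $LU$. The coordinates of the elements of $LV$ are rational functions of $x$, with finitely many poles altogether. Choose $t\in\Bbbk_j$ that is not a pole.

Evaluating the coordinates at $x=t$ maps $LV$ onto $\Bbbk_j^{f'}$ and $V$ onto $\Bbbk_j^f$. Let $N$ be the kernel and $V'=V\cap N$. Clearly $(x-t)V\subset N$. If $v=\sum c_i(x)v_i\in V'$ and $\ell\in L$, then $\ell v=\sum c_i(x)\,\ell v_i$. Here $c_i(t)=0$ and the coordinates of $\ell v_i$ are regular at $t$, so $\ell v\in N$. □

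The induction below is modelled on Frankl's proof [15] of Lovász's form of the Kruskal–Katona theorem.

**Theorem 3.2.** *Let $a$ be admissible and $1\le j\le m$. Every nonzero finite-dimensional $\Bbbk_j$-space $V\subset F$ satisfies*
$$\dim_jLV\ge\Phi_j(\dim_jV).\tag{3.2}$$
*Suppose that $j\ge2$, that $\dim_jV=h_j(k)$ for an integer $k\ge0$, and that equality holds. Then $V=\Bbbk_jL^kg$ for some $g\in V$.*

The case of interest is $j=m$, where $V$ is a complex vector space.

*Proof.-* First suppose $V\subset K$. We use induction on $j$, starting from (2.3), and then on $n=\dim_jV$. Write $n=h_j(y)$, $f^*=h_{j-1}(y)$ and $f=\dim_{j-1}U\ge1$. By (2.1), $f^*\le n$ and $J_j(n)=\Phi_{j-1}(f^*)$.

If $f\ge f^*$, the first inequality in (3.1) gives
$$\partial_jV\ge\Phi_{j-1}(f)\ge\Phi_{j-1}(f^*)=J_j(n).$$
This is strict when $f>f^*$ and $j\ge2$.

If $f<f^*$, then $V'\ne0$, and the second inequality gives
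$$\dim_jLV\ge\Phi_j(n-f)+\Phi_{j-1}(f)=:\psi(f).$$
The function $\psi$ is concave on $[0,f^*]$, and
$$\psi(0)=\Phi_j(n)+1,\qquad \psi(f^*)=h_j(y)+h_{j-1}(y+1)=\Phi_j(n).$$
So (3.2) holds strictly. This proves (3.2) whenever $\dim_KKV=1$.

If $\dim_KKV\ge2$, choose a $K$-linear functional $\pi$ for which $V_1=V\cap\ker\pi$ and $V_2=\pi V$ are both nonzero. Let $n_1,n_2$ be their dimensions. Induction on $n$ and concavity give
$$\dim_jLV\ge\dim_jLV_1+\dim_jLV_2\ge\Phi_j(n_1)+\Phi_j(n_2)\ge\Phi_j(n)+1.$$

Now consider the case of equality. It is trivial for $k=0$, so let $k\ge1$. By the strict inequalities above, we may assume $V\subset K$, and we have $f=h_{j-1}(k)$. Hence $\dim_jV'=h_j(k-1)$, and
$$\dim_jN\le h_j(k+1)-h_{j-1}(k+1)=h_j(k).$$
Both $(x-t)V$ and $LV'$ lie in $N$ and have dimension at least $h_j(k)$. They therefore coincide, and $V'$ also gives equality in (3.2). By induction $V'=\Bbbk_jL^{k-1}g'$, so $V=\Bbbk_jL^kg$ with $g=g'/(x-t)$. A rescaling of $L$ only changes $g$, and $g\in V$ because $1\in L$. □

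## 4. Almost narrowest subspaces

In this section $m\ge2$. For an integer $w\ge0$ write
$$W{:}L^w=\{v\in F:L^wv\subset W\}\subset W.$$
We first enlarge a given space slightly, so that most of it can be multiplied by $L^w$ without leaving it. Regularization by a penalized minimum is borrowed from [10]. The submodularity of $\partial$ is used as in [3].

**Lemma 4.1.** *Fix $j$ and $r>0$, and put $\Psi(V)=\partial_jV+r^{-1}\dim_jV$. Every finite-dimensional $\Bbbk_j$-space $V\subset F$ lies in a finite-dimensional space $W$ such that $\Psi(W)\le\Psi(V)$ and, for all $w$,*
$$\dim_jW-\dim_j(W{:}L^w)\le w\,(\dim L)\,\Psi(V).$$

*Proof.-* Let $W$ minimize $\Psi$ among the finite-dimensional spaces containing $V$. The minimum exists because $\Psi$ takes finitely many values below any bound. The function $\Psi$ is invariant under multiplication by nonzero elements of $K$, and
$$\Psi(A\cap B)+\Psi(A+B)\le\Psi(A)+\Psi(B).$$
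Take $B=u^{-1}W$. Then $\Psi(A+B)\ge\Psi(B)$ by minimality, so $\Psi(A\cap u^{-1}W)\le\Psi(A)$ for every $A$.

The space $W_w=W{:}L^w$ is the intersection of $W$ with finitely many spaces $u^{-1}W$. Hence $\partial_jW_w\le\Psi(W_w)\le\Psi(V)$. Finally, $W_{w+1}$ is the kernel of the natural map $W_w\to(LW_w/W_w)^{\dim L}$. □

Consider a sequence of $\Bbbk_j$-spaces $V$, whose index we suppress, and write $n=\dim_jV=er^j/j!$. Call the sequence *almost extremal* if $n\to\infty$ and $\partial_jV\sim jn/r$.

**Lemma 4.2.** *In an almost extremal sequence, $V$ has a subspace of codimension $o(n)$ in which any two nonzero vectors satisfy*
$$pv=p'v'\quad\text{for some nonzero }p,p'\in\Bbbk_1L^l,\tag{4.1}$$
*with a common integer $l\le(1+o(1))r$. If $j\ge2$ and $W$ is the space of Lemma 4.1, then (4.1) holds in $W{:}L^w$ for some $w=o(r)$, and this space has codimension $o(n)$ in $W$.*

*Proof.-* Let $j=1$, so that eventually $\partial_1V=e$. We have
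$$\partial_1(V{:}L)\le\dim_1V-\dim_1(V{:}L)\le(\dim L)\,\partial_1V.$$
Iterating, we see that $V{:}L^e$ has bounded codimension, so it eventually contains some $g\ne0$. Since $\Bbbk_0L^e=K$, the space $U=\Bbbk_0V$ contains $Kg$. By (3.1), $U=Kg$.

Put $x=x_m$. The proof of Lemma 3.1, with $\operatorname{span}\{1,x\}$ in place of $L$, gives $\dim_1(V+xV)\ge n+e$. Hence $LV=V+xV$. Therefore $L^lV=V+xV+\dots+x^lV$, which has dimension at most $n+le$.

On the other hand, $\dim_1\Bbbk_1L^l\ge h_1(l)=le-O(1)$. So for some $l=r+O(1)$, the subspaces $\Bbbk_1L^lv$ and $\Bbbk_1L^lv'$ of $L^lV$ meet nontrivially. This is (4.1).

Now let $j\ge2$. From $\Psi(W)\le\Psi(V)$ and $\partial_jW\ge J_j(n)$ we obtain $\dim_jW\sim n$ and $\partial_jW\sim jn/r$. We may thus assume $V=W$.

Apply Lemma 3.1 repeatedly, putting $V^{(0)}=W$ and $V^{(i+1)}=(V^{(i)})'$. The spaces $U_i=\Bbbk_{j-1}V^{(i)}$ decrease. Let $f_i$ be their dimensions, and let $\phi=jn/r=er^{j-1}/(j-1)!$. By (3.1), $f_0\le(1+o(1))\phi$ and
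$$\partial_jW\ge\partial_jV^{(A)}+\sum_{i<A}\partial_{j-1}U_i\qquad\text{for all }A.\tag{4.2}$$
Choose a positive integer $A=o(r)$ so large that $\partial_jW-J_j(n)=o(A\phi/r)$. Then $S=\sum_{i<A}f_i$ is $o(n)$.

We claim that $f_A\ge\phi/3$ eventually. Suppose not. Since $J_{j-1}(f)/f$ is nonincreasing, (4.2) and Theorem 3.2 give, along a subsequence,
$$\partial_jW\ge\sum_{i\ge A,\ f_i>0}J_{j-1}(f_i)\ge(n-S)\,\frac{J_{j-1}(\phi/3)}{\phi/3}\sim(j-1)\,3^{1/(j-1)}\,\frac nr.$$
This is impossible, because $(j-1)3^{1/(j-1)}>j$.

In particular $S\ge A\phi/3$. By (4.2) and Lemma 2.1,
$$\sum_{i<A}\partial_{j-1}U_i\le\partial_jW-J_j(n-S)=(1+o(1))\frac{j-1}{r}\,S.$$
So some $i<A$ satisfies $\partial_{j-1}U_i\le(1+o(1))(j-1)f_i/r$.

Write $f_i=er_i^{j-1}/(j-1)!$. Theorem 3.2 and (2.2) give $r_i\ge(1-o(1))r$, while $f_i\le f_0$ gives $r_i\le(1+o(1))r$. Hence $U_i$ is almost extremal over $\Bbbk_{j-1}$ and has codimension $o(\phi)$ in $U_0$. By induction, (4.1) holds in a subspace $U^*\subset U_0$ of codimension $o(r^{j-1})$.

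Choose $w=o(r)$ such that $h_{j-1}(w)$ exceeds this codimension. If $0\ne v\in W{:}L^w$, then $\Bbbk_{j-1}L^wv$ lies in $U_0$ and has dimension at least $h_{j-1}(w)$. So it meets $U^*$ nontrivially. Thus (4.1) holds in $W{:}L^w$ with $l+2w$ in place of $l$. This space has codimension $o(n)$ by Lemma 4.1. □

Let $\tilde Y\to Y$ be a resolution of singularities. Let $H$ be the pullback of the hyperplane section defined by $1\in L$. For a divisor $D$ on $\tilde Y$ put
$$\Gamma(D)=\{u\in K\setminus\{0\}:\operatorname{div}u+D\ge0\}\cup\{0\}.$$
Then $L\subset\Gamma(H)$, $H^m=e$, and $H$ is effective with no base points in its linear system.

**Lemma 4.3.** *If $D\cdot H^{m-1}\le le$ and $0\le k\le l$ are integers, then*
$$\dim\Gamma(D)\le e\binom{l+m}m,\qquad \dim\Gamma(D)-\dim\Gamma(D-kH)\le e\binom{l+m}m-e\binom{l-k+m}m.$$

*Proof.-* On a curve, the first bound follows from $\dim\Gamma(D)\le le+1$. In higher dimension, restrict to a general member of $|H|$, which is smooth and irreducible by Bertini's theorem. Induction gives
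$$\dim\Gamma(D-iH)-\dim\Gamma(D-(i+1)H)\le e\binom{l-i+m-1}{m-1}\qquad(0\le i\le l).$$
Sum over $i$, and note that $\Gamma(D-(l+1)H)=0$. □

**Theorem 4.4.** *Let $m\ge2$ and $\varepsilon>0$. There exist $\delta>0$ and $n_0$, depending only on $(K,L)$ and $\varepsilon$, with the following property. If a complex subspace $V\subset F$ satisfies*
$$n=\dim V=er^m/m!\ge n_0,\qquad \partial V\le(1+\delta)\,mn/r,$$
*then $\dim(V\cap L^{\lfloor r\rfloor}g)\ge(1-\varepsilon)n$ for some $g\in V$.*

*Proof.-* It suffices to treat an almost extremal sequence. Fix the spaces $W$ of Lemma 4.1, with $j=m$.

For each of the countably many spaces $W{:}L^w$ that span a line over $K$, identify that line with $K$. Let $D$ be the least divisor with $W{:}L^w\subset\Gamma(D)$. The base locus of this linear system has codimension at least two.

Now choose $\ell_0,\dots,\ell_m$ in Proposition 2.2(1) so that the finite set $Z=\{\ell_0=\dots=\ell_{m-1}=0\}\subset\tilde Y$ avoids all these base loci. This is possible because $\mathbb C$ is uncountable. Replacing $L$ by $L/\ell_0$ multiplies $W{:}L^w$ by $\ell_0^w$, which affects neither its dimension nor (4.1). Take $w$ and $l$ from Lemma 4.2, increasing $l$ if necessary so that $l\sim r$ and $l\ge r$.

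Let $v,v'$ be general elements of $W{:}L^w$. As sections of $D$, their common zero set has codimension at least two and avoids $Z$. It is therefore missed by the curve
$$C_t=\{\ell_i=t_i\ell_0,\ 1\le i<m\}$$
for general $t$. So $v/v'$ has degree $D\cdot H^{m-1}$ on $C_t$. By (4.1), its restriction to $C_t$ is also a quotient of two sections of $lH$. Hence $D\cdot H^{m-1}\le le$.

Lemma 4.3 now gives $\dim\Gamma(D)\le(1+o(1))n$. Therefore $V^*=V\cap(W{:}L^w)$ has codimension $o(n)$ in $\Gamma(D)$.

Fix $0<\eta<1$ and put $k=\lfloor(1-\eta)r\rfloor$. By the same lemma, $\dim\Gamma(D-kH)\ge(\eta^m-o(1))n$. So this subspace of $\Gamma(D)$ contains a nonzero $g\in V^*$. Then $L^kg\subset\Gamma(D)$, and
$$\dim(V\cap L^kg)\ge\dim L^k-o(n)=((1-\eta)^m-o(1))n.$$
Since $\eta$ is arbitrary, the theorem follows. □

The second inverse theorem requires only the optimal order of growth.

**Theorem 4.5.** *Let $m\ge2$ and $C,\varepsilon>0$. There exists $M$, depending only on $(K,L)$, $C$ and $\varepsilon$, with the following property. If $V\subset F$ has dimension $n$ and $\partial V\le Cn^{1-1/m}$, then a subspace of $V$ of codimension at most $\varepsilon n$ lies in*
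$$L^kg_1+\dots+L^kg_M,\qquad\text{for some }g_i\in F\text{ and }k\le Mn^{1/m}.$$

*Proof.-* Otherwise, take a sequence of counterexamples for $M=1,2,\dots$. Then $r=n^{1/m}\to\infty$. Lemma 4.1 gives $W\supset V$ with $\dim W\le(C+1)n$. It also shows that $W^*=W{:}L^w$ has codimension at most $\varepsilon n$ in $W$, where $w=\lfloor\theta r\rfloor$ and $\theta>0$ is a suitable constant.

Say that $s\ge0$ is *attained* if, along some subsequence, there are $g_1,\dots,g_s\in W^*$ and integers $l'$ with $l'/r\to\infty$, such that the $g_i$ satisfy no nontrivial linear relation with coefficients in $L^{l'}$. In that case $s\dim L^w\le\dim W$, so $s$ is bounded. Take the largest attained $s$ and pass to its subsequence.

By maximality and a diagonal argument, there is $l=O(r)$ such that eventually every $v\in W^*$ satisfies
$$p_0v=p_1g_1+\dots+p_sg_s,\qquad p_i\in L^l,\quad p_0\ne0.$$
There are no relations among the $g_i$ over $L^{3l}$. Hence the quotients $u_i(v)=p_i/p_0$ are well defined and are linear in $v$.

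A general element $p_i/p_0$ of the finite-dimensional space $u_i(W^*)$ has, along each prime divisor, the largest pole order that occurs in this space. Its poles are bounded by $\operatorname{div}p_0+lH$. Writing $q_i$ for this denominator $p_0$, we obtain $q_iu_i(W^*)\subset\Gamma(lH)$.

The graded ring $\bigoplus_l\Gamma(lH)$ is finite over $\bigoplus_lL^l$ and has the same field of fractions. So there are fixed $l_0$ and $0\ne\sigma\in L^{l_0}$ with $\sigma\Gamma(lH)\subset L^{l+l_0}$ for all $l$. Therefore
$$V\cap W^*\subset\sum_{i=1}^sL^{l+l_0}\,\frac{g_i}{\sigma q_i},$$
which contradicts the choice of the sequence. □

## 5. The multiplication operators

We return to $T=(T_1,\dots,T_d)$. Let $X\subset\mathbb R^d$ be an irreducible real algebraic set. We say that $T$ has *pure type $X$* if its joint spectral measure is concentrated on $X$ and vanishes on every proper algebraic subset of $X$. For example, the coordinate multiplications in $L^2(\mu)$ have pure type when $\mu$ is given by any integrable weight on a torus, a sphere or a bounded domain.

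Let $R$ be the domain of complex polynomial functions on $X$, $K$ its field of fractions, and $L\subset R$ the functions of degree at most one. The numbers $m$ and $e$ are then the dimension and degree of $X$.

If $T$ has pure type $X$, then $\mathcal H$ is a torsion-free $R$-module. Indeed, $p(T)v=0$ forces the spectral measure of $v$ to live on $\{p=0\}$. So $\mathcal H$ embeds in $F=K\otimes_R\mathcal H$, and Sections 3 and 4 apply to the spaces $V_n$.

For the upper bounds we must order the functions within each degree. A *flag* is an increasing sequence of subspaces of dimensions $1,2,\dots$.

**Lemma 5.1.** *Let $T$ be any bounded commuting self-adjoint family, $M_0\subset\mathcal H$ a finite-dimensional space, and $M_k=L^kM_0$. Suppose $\dim M_k\sim\Delta k^m/m!$ with $m\ge2$. Then there is a flag with union $\bigcup_kM_k$, containing every $M_k$, for which*
$$b(n)\le m(\Delta/m!)^{1/m}n^{1-1/m}+O(n^{1-2/m}).$$

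*Proof.-* Put $M_{-1}=0$ and $G_k=M_k/M_{k-1}$. Then $G=\bigoplus G_k$ is a finitely generated graded module of Krull dimension $m$ over a polynomial ring. For a general linear combination $x$ of the $T_i$, we have $\dim(G/xG)_k=O(k^{m-2})$.

Insert between $M_k$ and $M_{k+1}$ the spaces
$$M_{k,i}=M_k+x^iM_{k+1-i},\qquad i=k+2,k+1,\dots,0.$$
We have $M_{k,i}/M_k=x^iG_{k+1-i}$, so consecutive spaces differ in dimension by $O(k^{m-2})$. Moreover $LM_{k,i}\subset M_{k+1,i}$, and
$$\dim x^iG_{k+2-i}\le\dim x^{i+1}G_{k+1-i}+O(k^{m-2})\le\dim x^iG_{k+1-i}+O(k^{m-2}).$$
Hence $\dim M_{k+1,i}-\dim M_{k,i}\le\dim G_{k+1}+O(k^{m-2})$.

Refine this chain to a flag in any way. If $M_k\subset V_n\subset M_{k+1}$, then $b(n)\le\Delta k^{m-1}/(m-1)!+O(k^{m-2})$ and $n=\Delta k^m/m!+O(k^{m-1})$. □

**Theorem 5.2.** *Let $T$ have pure type $X$, where $X$ has dimension $m\ge2$ and degree $e$. Put $\gamma=m(e/m!)^{1/m}$.*

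1. *In every orthonormal basis, and for every $n$,*
$$b(n)\ge\rho(n)\ge J_m(n)=\gamma\,n^{1-1/m}+O(n^{1-2/m}).$$
2. *If the joint spectrum is simple, some orthonormal basis satisfies $b(n)=\gamma n^{1-1/m}+O(n^{1-2/m})$.*
3. *Let $X$ be the torus $\mathbb T^m$, an affine space or a hypersurface, and let $n=\dim L^k$. The minimum of $\rho(n)$ over all orthonormal bases is $\dim L^{k+1}-\dim L^k$, and so is the minimum of $b(n)$. The rank $\rho(n)$ has this value if and only if $V_n=L^kg$ for some $g\in\mathcal H$.*
4. *If $\rho(n)\sim\gamma n^{1-1/m}$ along a sequence of indices, then along that sequence $V_n$ meets some $L^kg$, with $g\in V_n$ and $\dim L^k\sim n$, in a space of dimension $n-o(n)$.*

*Proof.-* Part (1) is Theorem 3.2 together with (2.2). For (2), apply Lemma 5.1 to the span of a cyclic vector and orthonormalize the flag. Part (3) follows from Theorem 3.2 and (2.4), the minimum being attained when the basis spans first $L^kg$ and then $L^{k+1}g$. Part (4) is Theorem 4.4. □

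Likewise, Theorem 4.5 describes $V_n$ whenever $\rho(n)=O(n^{1-1/m})$.

**Remark 5.3.** On $\mathbb T^m$, $L^k$ is spanned by the $z^\alpha$ with $|\alpha_1|+\dots+|\alpha_m|\le k$. Part (3) is therefore the analogue in several variables of the optimality of the balanced orderings in [7]. It compares all orthonormal bases, and optimality at a single position $n=\dim L^k$ already determines $V_n$ up to a common factor.

For the upper limit of the band, purity is not needed. Take a finite measure equivalent to the spectral measure of an arbitrary $T$. Split off its atoms, then its parts on irreducible curves, then those on irreducible surfaces, and so on. At each stage distinct sets intersect in null sets, so only countably many occur. This gives a decomposition $\mathcal H=\bigoplus_X\mathcal H_X$, with $T$ of pure type $X$ on $\mathcal H_X\ne0$.

Let $\kappa_X\le\infty$ be the essential supremum of the spectral multiplicity on $\mathcal H_X$, and put
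$$m=\max_X\dim X,\qquad \Delta=\sum_{\dim X=m}\kappa_X\deg X\le\infty.$$

**Theorem 5.4.** *For every bounded commuting self-adjoint family with $m\ge2$,*
$$\min_{\text{orthonormal bases}}\ \limsup_{n\to\infty}\frac{b(n)}{n^{1-1/m}}=m\Big(\frac{\Delta}{m!}\Big)^{1/m}.$$

*Proof.-* Suppose $b(n)\le\beta n^{1-1/m}$ for $n\ge n_0$, and set $n_{k+1}=n_k+b(n_k)$. Then $n_{k+1}^{1/m}\le n_k^{1/m}+\beta/m$ and $L^kV_{n_0}\subset V_{n_k}$. Hence
$$\dim L^kV_{n_0}\le(\beta k/m+O(1))^m.$$

Choose finitely many $X$ of dimension $m$, and integers $s_X\le\kappa_X$. Since $\bigcup V_n$ is dense, for large $n_0$ the projection of $V_{n_0}$ on $\mathcal H_X$ contains $s_X$ vectors that are pointwise independent on a set of positive measure. They are then independent over the coordinate ring $R_X$.

Multiply by polynomials that vanish on all the chosen sets but one. This shows that the projection of $\bigcup_kL^kV_{n_0}$ on the sum of the chosen $\mathcal H_X$ contains a copy of $\bigoplus R_X^{s_X}$. Hence $(\beta/m)^m\ge\sum s_X\deg X/m!$, which proves the lower bound.

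Now let $\Delta<\infty$. By multiplicity theory, each $\mathcal H_X$ with $\dim X=m$ is an orthogonal sum of $\kappa_X$ cyclic subspaces. Let $M_0$ be spanned by all their generators, so that $\dim M_k\sim\Delta k^m/m!$.

The rest of $\mathcal H$ is an orthogonal sum of cyclic subspaces with generators $v_1,v_2,\dots$, each lying in some $\mathcal H_X$ of smaller dimension. Thus $\dim L^{k+1}v_i-\dim L^kv_i\le C_i(k+1)^{m-2}$. Put
$$N_k=\bigoplus_{k_i\le k}L^{k-k_i}v_i,$$
with $k_i$ increasing so fast that $\dim N_{k+1}-\dim N_k=o(k^{m-1})$.

The spaces $M_{k,i}\oplus N_k$ form a chain with dense union and steps $o(k^{m-1})$, and $L(M_{k,i}\oplus N_k)\subset M_{k+1,i}\oplus N_{k+1}$. The estimate of Lemma 5.1 therefore holds for any refinement, with error $o(n^{1-1/m})$. □

## 6. Quadrature formulas

Let $\mathcal L$ be an $n$-dimensional space of functions and $\mathcal L_*$ the space of their conjugates. When $\mathcal L$ is spanned by consecutive powers of $z$ on $\mathbb T$, the $n$-point Szegő formulas are exact in $\mathcal L\mathcal L_*$. Theorem 3.2 restricts the other spaces for which such formulas can exist.

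Let $\Omega$ be a compact connected real-analytic manifold of dimension $d\ge1$. Let $\mathcal L\ni1$ be an $n$-dimensional space of complex-valued real-analytic functions on $\Omega$, among which $d$ are algebraically independent. Let $m\ge d$, $e$ and $c=n-1-m$ be the invariants of Section 2 for $L=\mathcal L$.

**Theorem 6.1.** *Under these assumptions,*
$$\dim\mathcal L\mathcal L_*\ge(m+1)n-\binom{m+1}2+\min(c,\,e-1-c).\tag{6.1}$$
*If $m\ge2$, equality implies that $\mathcal L$ is balanced, in the sense that $\mathcal L_*=g\mathcal L$ for some function $g$.*

*Suppose further that $n>\binom{d+2}2$, and that every finite positive measure on $\Omega$ has a formula with at most $n$ nodes and real weights that is exact in $\mathcal L\mathcal L_*$. Then $m=d$ and $e\le n+\binom d2$.*

*Proof.-* Apply Theorem 3.2 to $V=\mathcal L_*$, inside the field of fractions of the analytic functions, with the sequence of Proposition 2.2(1). Here $n=h_m(1)$, and the right side of (6.1) is $h_m(2)$. This proves the first two assertions.

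The moment functionals have nonempty interior in a real space of dimension $\dim\mathcal L\mathcal L_*$, while $n$-point formulas depend on $(d+1)n$ real parameters. By Sard's theorem, $\dim\mathcal L\mathcal L_*\le(d+1)n$.

The quantity $(m+1)n-\binom{m+1}2$ increases with $m\le n-1$, and it exceeds $(d+1)n$ when $m=d+1$. Hence $m=d$, and $\min(c,e-1-c)\le\binom{d+1}2$. Since $c>\binom{d+1}2$, we obtain $e\le c+1+\binom{d+1}2=n+\binom d2$. □

For real functions, (6.1) is Castelnuovo's bound. For $d=1$ and $n\ge4$, the theorem leaves only curves of degree at most $n$ in $\mathbb P^{n-1}$, which are rational or elliptic. Compare [2] for subspaces with small square, and [4] for quadrature on elliptic curves.

## 7. Examples

**Example 7.1.** Theorem 5.2 gives the following values for every measure of pure type on the indicated set.

| $X$ | $e$ | $n=\dim L^k$ | least $\rho(n)$ and $b(n)$ | $\gamma$ |
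|---|---|---|---|---|
| $\mathbb R^2$ | $1$ | $(k+1)(k+2)/2$ | $k+2$ | $\sqrt2$ |
| sphere in $\mathbb R^3$ | $2$ | $(k+1)^2$ | $2k+3$ | $2$ |
| $\mathbb T^2$ | $4$ | $2k^2+2k+1$ | $4k+4$ | $2\sqrt2$ |
| $\mathbb T^3$ | $8$ | $(2k+1)(2k^2+2k+3)/3$ | $4(k+1)^2+2$ | $\sqrt[3]{36}$ |

The first row applies to multiplication by $z$ for any compactly supported planar measure that charges no algebraic curve. This includes area measure on the disk, and also arc length on a transcendental analytic arc. In every orthonormal basis, the band has half-width at least $\sqrt{2n}-O(1)$ at every position $n$, and some basis attains $\sqrt{2n}+O(1)$.

**Example 7.2.** The case of equality in Theorem 3.2 requires dimension at least two. On a smooth plane cubic, let $D$ have degree $3k$, $k\ge1$, without being linearly equivalent to $kH$. Then $V=\Gamma(D)$ gives equality, but it is not of the form $L^kg$.

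**Example 7.3.** On $\mathbb T^m$, adding $o(k^{m-1})$ arbitrary functions to $L^k$ gives an almost extremal sequence. So Theorem 4.4 must allow an exceptional part. The spaces $L^k+z_1^{k^2}L^k$ have the optimal order of growth, and they show why several generators are allowed in Theorem 4.5.

For varieties that do not satisfy (2.4), we have determined the minimum only up to the error $O(n^{1-2/m})$. The proofs of Theorems 4.4 and 4.5 give no explicit values of $\delta$, $n_0$ or $M$.

## References

[1] E. Arbarello, M. Cornalba, P. Griffiths, J. Harris, *Geometry of Algebraic Curves I*, Springer, 1985.

[2] C. Bachoc, A. Couvreur, G. Zémor, Towards a function field version of Freiman's theorem, *Algebr. Comb.* 1 (2018).

[3] C. Bachoc, O. Serra, G. Zémor, Revisiting Kneser's theorem for field extensions, *Combinatorica* 38 (2018).

[4] L. Baldi, G. Blekherman, R. Sinn, Nonnegative polynomials and moment problems on algebraic curves, arXiv:2407.06017.

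[5] B. Barber, J. Erde, P. Keevash, A. Roberts, Isoperimetric stability in lattices, *Proc. Amer. Math. Soc.* 151 (2023).

[6] A. Bigatti, A. V. Geramita, J. C. Migliore, Geometric consequences of extremal behavior in a theorem of Macaulay, *Trans. Amer. Math. Soc.* 346 (1994).

[7] M. J. Cantero, R. Cruz-Barroso, P. González-Vera, A matrix approach to the computation of quadrature formulas on the unit circle, arXiv:math/0606388.

[8] M. J. Cantero, L. Moral, L. Velázquez, Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle, *Linear Algebra Appl.* 362 (2003).

[9] M. J. Cantero, L. Moral, L. Velázquez, Minimal representations of unitary operators and orthogonal polynomials on the unit circle, arXiv:math/0405246.

[10] M. Cicalese, G. P. Leonardi, A selection principle for the sharp quantitative isoperimetric inequality, *Arch. Ration. Mech. Anal.* 206 (2012).

[11] M. D'Adderio, On isoperimetric profiles of algebras, *J. Algebra* 322 (2009).

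[12] C. F. Dunkl, Y. Xu, *Orthogonal Polynomials of Several Variables*, 2nd ed., Cambridge University Press, 2014.

[13] L. Elsner, Kh. D. Ikramov, On a condensed form for normal matrices under finite sequences of elementary unitary similarities, *Linear Algebra Appl.* 254 (1997).

[14] C. K. Fong, P. Y. Wu, Band-diagonal operators, *Linear Algebra Appl.* 248 (1996).

[15] P. Frankl, A new short proof for the Kruskal–Katona theorem, *Discrete Math.* 48 (1984).

[16] M. Gromov, Entropy and isoperimetry for linear and non-linear group actions, *Groups Geom. Dyn.* 2 (2008).

[17] L. H. Harper, Optimal numberings and isoperimetric problems on graphs, *J. Combin. Theory* 1 (1966).

[18] J. Harris, A bound on the geometric genus of projective varieties, *Ann. Scuola Norm. Sup. Pisa* 8 (1981).

[19] X.-D. Hou, K. H. Leung, Q. Xiang, A generalization of an addition theorem of Kneser, *J. Number Theory* 97 (2002).

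[20] F. S. Macaulay, Some properties of enumeration in the theory of modular systems, *Proc. London Math. Soc.* 26 (1927).

[21] V. Müller, Yu. Tomilov, On interplay between operators, bases, and matrices, arXiv:2010.09126.

[22] I. Z. Ruzsa, Sets of sums and commutative graphs, *Studia Sci. Math. Hungar.* 30 (1995).

[23] D.-L. Wang, P. Wang, Discrete isoperimetric problems, *SIAM J. Appl. Math.* 32 (1977).
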